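# Exact Conditions for Scalarizing Well-Posedness in Set Optimization Using Coradiant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Li proved that LP well-posedness of a set optimization problem ordered by a closed, solid, pointed coradiant set $D$ is equivalent to that of a scalar problem. They assumed that $D+D(0)=D$, that the feasible set is the whole domain, and that the scalarization vanishes at the solution. We remove these assumptions, setting the scalar objective equal to zero at the solution. For a nontrivial coradiant set in any normed space, the equivalence then holds for all problems if and only if the origin lies in the closure of the interior of $\{y: y+D\subseteq D\}$. When this fails, no nonnegative Hausdorff lower semicontinuous scalarization restores the equivalence. If the vanishing assumption is kept, a weaker condition is necessary and sufficient for closed $D$ with $D+D\subseteq D$ in finite dimensions. It follows that $D+D(0)=D$ can be weakened to $D=\operatorname{cl}\operatorname{int}D$ in the theorem of Yao and Li in the plane, but in no higher finite dimension. We also give exact conditions for strong DH-well-posedness in the same two settings.

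*Mathematics Subject Classification.* Primary 49J53; Secondary 49K40, 90C29

*Keywords.* Scalarization, Well-posedness, Set optimization, Coradiant set, Free disposal

## 1. Introduction

In set optimization, which goes back to Kuroiwa [1], the values of a set-valued objective are compared as whole sets. Such a problem is well-posed at a solution if approximate solutions must approach that solution. Levitin and Polyak [2] introduced a scalar version of this property that allows slightly infeasible points, and Dentcheva and Helbig [3] introduced a vector version based on level sets. Since the scalar theory is well developed, one would like to test well-posedness on a single scalar problem.

For orders induced by convex cones, many such tests are known. Zhang et al. [4] obtained them with a Gerstewitz-type function, and Gutiérrez et al. [5] and Long et al. [6] continued this work. Khoshkhabar-amiranloo and Khorram [7] characterized pointwise LP, strong DH- and strong B-well-posedness with a distance function. Gupta and Srivastava [8] treated cones whose interior may be empty.

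Coradiant sets, used by Gutiérrez et al. [9] to model approximate efficiency, induce relations that need not be preorders. Yao and Li [10] carried the results of [7] over to a proper, closed, solid, pointed coradiant set $D$. Their Theorem 5.6 says that minimizing $F$ on $M$ is LP well-posed at a minimal solution $\bar x$ exactly when minimizing the distance function $\rho_{F(\bar x)}\circ F$ is LP well-posed, provided that

$$\text{(H1) } D+D(0)=D,\qquad \text{(H2) } M=\operatorname{dom}F,\qquad \text{(H3) } \rho_{F(\bar x)}(F(\bar x))=0 .$$

Here $D(0)$ is the cone generated by $D$. Hypothesis (H1) already fails for an obtuse planar cone with the open Euclidean unit disc removed. Hypothesis (H3) excludes every bounded $F(\bar x)$ when $D$ is convex and $0\notin D$.

More recently, Gutiérrez et al. [11] and Khushboo and Lalitha [12] scalarized minimal solutions for very general relations. García-Castaño and Melguizo-Padial [13] scalarized approximate efficiency for coradiant sets. Well-posedness has also been studied in vector optimization with improvement sets, where free disposal is part of the definition; see the account in [14]. To our knowledge, the sets $D$ for which the equivalence in [10] holds have not been identified.

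In this paper we address this question. Put $S=\{y:y+D\subseteq D\}$, and give the scalar objective the value $0$ at $\bar x$, which changes nothing under (H3).

First, for a nontrivial coradiant set in any normed space, we prove that the equivalence holds for all problems if and only if $0\in\operatorname{cl}\operatorname{int}S$ (Theorem 5.7). None of (H1)–(H3) is assumed, nor closedness, pointedness or $D+D\subseteq D$. The condition stays necessary if the distance function is replaced by any nonnegative Hausdorff lower semicontinuous function.

Second, we keep (H3) and assume $D+D\subseteq D$. What matters then is which translations are eventually absorbed by infinite sums of elements of $D$. This gives an exact condition for closed $D$ in finite dimensions (Theorem 5.10), and an explicit one in the plane for the sets considered in [10] (Corollary 5.12). In infinite dimensions this second result is less complete: we obtain a sufficient condition and a necessary one, and do not show that they agree. The sufficient one is, however, exact for the order $D\times\mathbb R^2_+$.

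Finally, Theorems 5.8 and 5.11 give the corresponding conditions for strong DH-well-posedness, which are strictly stronger.

The paper proceeds as follows. Section 2 fixes the notation. Section 3 studies the translations absorbed by a coradiant set. Section 4 relates these translations to the scalarization function. Section 5 contains the well-posedness theorems and examples.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces and let $\mathcal P(Y)$ be the family of nonempty subsets of $Y$. We write $N_r(y)$ and $\bar N_r(y)$ for open and closed balls, $d(y,A)$ for the distance from $y$ to $A$, and $h$ for the Hausdorff distance, which may be infinite. By convention $d(y,\emptyset)=+\infty$ and $\operatorname{diam}\emptyset=0$.

**Definition 2.1.** A set $D\subseteq Y$ is *coradiant* if $\alpha D\subseteq D$ for every $\alpha\ge1$. It is *nontrivial* if $D\ne Y$ and $D\not\subseteq\{0\}$.

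Throughout, $D$ is a nontrivial coradiant set, and any further assumption is stated where it is used. Put
$$K:=D(0)=\{0\}\cup\bigcup_{\varepsilon>0}\varepsilon D,\qquad K_0:=K\setminus\{0\}.$$
Note that $0\in\operatorname{cl}K_0$. As in [10], $\mathcal D$ denotes the class of such sets $D$ that are closed, solid and pointed and satisfy $D+D\subseteq D$.

**Lemma 2.2.** *Let $D+D\subseteq D$. Then $\lambda z+\mu z'\in D$ for all $z,z'\in D$ and $\lambda,\mu\ge1$, and $K$ is a convex cone.*

*Proof.* The first claim is immediate. It gives $\lambda z+\mu z'\in\min\{\lambda,\mu\}D$ for all $\lambda,\mu>0$, so $K+K\subseteq K$. □

For sets $A,B\subseteq Y$, write $A\le^lB$ if $B\subseteq A+D$. Given $F:X\rightrightarrows Y$ and a nonempty set $M\subseteq\operatorname{dom}F$, consider
$$\textbf{(SOP)}\qquad\min_{x\in M}F(x).$$
A point $\bar x\in M$ is *$l$-minimal* if $x\in M$ and $F(x)\le^lF(\bar x)$ imply $F(\bar x)\le^lF(x)$. By a *problem ordered by $D$* we mean data $(X,M,F,\bar x)$ with $\bar x$ $l$-minimal.

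## 3. Absorbed translations of coradiant sets

A *chain* is a sequence $\{z_i\}_{i\ge1}\subseteq D$. Its partial sums are always denoted by $s_n:=z_1+\dots+z_n$, $n\ge1$.

**Definition 3.1.** Let $S:=\{y\in Y:y+D\subseteq D\}$. If $D+D\subseteq D$ and $\delta>0$, let
$$\begin{aligned}
S_\infty&:=\{y\in Y:\text{for every chain there is } n \text{ with } y+s_n\in D\},\\
T_\delta&:=\{y\in Y:\text{for every chain there is } n \text{ with } N_\delta(y)+s_n\subseteq D\},
\end{aligned}$$
and $T:=\bigcup_{\delta>0}T_\delta$.

If $D+D\subseteq D$, then for every finite nonempty index set $J$,
$$y+\sum_{i\in J}z_i\in D\ \Longrightarrow\ y+s_n\in D\quad\text{for all } n\ge\max J.\tag{1}$$

**Proposition 3.2.** *Let $A_D:=Y\setminus(-D)$. Then:*

(i) *$0\in S$, $S+S\subseteq S$ and $\operatorname{int}S\subseteq K_0$.*

(ii) *$A_D\neq\emptyset$ and $A_D+D=Y\setminus(-S)$. In particular, $0\notin A_D+D$.*

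*Proof.* (i) The first two claims are clear. Let $N_r(y)\subseteq S$ and $z\in D$. Then $N_{nr}(ny)=nN_r(y)\subseteq S$ for every positive integer $n$. If $nr>\|z\|$, we get $ny-z\in S$, so $ny\in D$ and $y\in K$. If $y$ were $0$, we would get $S=Y$ and hence $D=Y$.

(ii) Since $D\neq Y$, the set $A_D$ is nonempty. Moreover,
$$y\notin A_D+D\iff y-D\subseteq-D\iff-y\in S.\qquad\square$$

**Proposition 3.3.** *Let $D+D\subseteq D$. Then:*

(i) *$T$ is open, $S\subseteq S_\infty$ and $\operatorname{int}S\subseteq T\subseteq\operatorname{int}S_\infty$.*

(ii) *If $0\in D$, then $S=S_\infty=D$.*

(iii) *If $D$ is closed, $\dim Y<\infty$ and $0\in\operatorname{cl}\operatorname{int}S_\infty$, then $T=\operatorname{int}S_\infty$.*

*Proof.* (i) If $y\in T_\delta$, then $N_{\delta/2}(y)\subseteq T_{\delta/2}\subseteq S_\infty$. The other inclusions follow by taking $n=1$.

(ii) We have $D\subseteq S\subseteq S_\infty$, and the zero chain gives $S_\infty\subseteq D$.

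(iii) Let $y\in\operatorname{int}S_\infty$ and choose $r>0$ with $\bar N_{2r}(y)\subseteq S_\infty$. We show that $y\in T_r$. Fix a chain.

The nonempty open set $U:=N_r(0)\cap\operatorname{int}S_\infty$ is covered by the closed sets $D-s_m$. By Baire's theorem there are $m$, $p\in U$ and $\eta>0$ such that $N_\eta(p)+s_m\subseteq D$.

Cover the compact ball $\bar N_{2r}(y)$ by finitely many balls $N_\eta(y_j)$ with $y_j\in\bar N_{2r}(y)$. Apply the definition of $S_\infty$ and (1) to the chain $\{z_{m+i}\}_{i\ge1}$. This gives one $n>m$ with $y_j+s_n-s_m\in D$ for all $j$.

If $w\in N_r(y)$, then $w-p\in\bar N_{2r}(y)$, so $w=p+u+y_j$ for some $j$ and some $u$ with $\|u\|<\eta$. Hence
$$w+s_n=(p+u+s_m)+(y_j+s_n-s_m)\in D+D\subseteq D.\qquad\square$$

In the plane, the behaviour of $S_\infty$ near the origin can be read off from linear functionals.

**Proposition 3.4.** *Let $Y=\mathbb R^2$, $D\in\mathcal D$ and $0\notin D$. The following are equivalent:*

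(a) *$\operatorname{int}K\subseteq S_\infty$.*

(b) *$0\in\operatorname{cl}\operatorname{int}S_\infty$.*

(c) *$\phi(D)$ is an interval for every nonzero linear functional $\phi$ that is nonnegative on $D$.*

*They hold whenever $D=\operatorname{cl}\operatorname{int}D$.*

*Proof.* For $\phi$ as in (c), the set $\phi(D)\setminus\{0\}$ is a half-line with endpoint $c_\phi\ge0$, because $D$ is solid and coradiant. So $\phi(D)$ fails to be an interval exactly when $0\in\phi(D)$ and $c_\phi>0$. Since $\phi>0$ on $\operatorname{int}D$, this cannot happen if $D=\operatorname{cl}\operatorname{int}D$.

(a)⇒(b). The set $\operatorname{int}K$ is nonempty and invariant under positive scalars.

(b)⇒(c). Suppose that $c_\phi>0$ and $\phi(z)=0$ for some $z\in D$. The constant chain $z_i=z$ gives $\phi(S_\infty)\subseteq\phi(D)$. As $\phi$ is an open map, $\phi(\operatorname{int}S_\infty)\subseteq(c_\phi,+\infty)$. This contradicts (b).

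(c)⇒(a). Fix $y\in\operatorname{int}K$ and a chain. By (1) we may pass to subsequences, so assume that $z_i/\|z_i\|\to v\in\operatorname{cl}K$. Since $d(0,D)>0$, we have $t_n:=\sum_{i\le n}\|z_i\|\to\infty$. The vectors $s_n/t_n$ are weighted means of the $z_i/\|z_i\|$, so
$$s_n/t_n\to v.\tag{2}$$
This remains true when finitely many terms of the chain are discarded.

Suppose first that $v\in\operatorname{int}K$. Then $v$ is a combination, with positive coefficients, of two linearly independent elements of $D$. By (2), both coordinates of $y+s_n$ in this basis tend to $+\infty$. Lemma 2.2 gives $y+s_n\in D$ for large $n$.

Now suppose that $v\notin\operatorname{int}K$. Since $K$ is a solid convex cone, there is a linear $\phi\ne0$ with $\phi\ge0$ on $K$ and $\phi(v)=0$. Then $\phi(y)>0$. Choose a linear $\psi$ with $\psi(v)=1$, and put $m(w):=\phi(w)/\psi(w)$ when $\psi(w)>0$. We may assume that $\psi(z_i)>0$ for all $i$. Note that $m(z_i)\to0$.

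*Case 1: $\phi(z_i)>0$ for some $i$.* We may assume that $i=1$. By (2), for large $n$ the vector $w:=y+z_2+\dots+z_n$ satisfies $\psi(w)>0$ and $0<m(w)<m(z_1)$. Choose $k>n$ with $m(z_k)<m(w)$. Then $w=\lambda z_1+\mu z_k$ with $\lambda,\mu\ge0$, and
$$y+s_n+z_k=(1+\lambda)z_1+(1+\mu)z_k\in D.$$
By (1), $y+s_k\in D$.

*Case 2: $\phi(z_i)=0$ for all $i$.* Then $z_i=\|z_i\|v$, and (c) gives $\phi(D)=[0,+\infty)$. Choose $z\in D$ with $\phi(z)=\phi(y)$, so that $y=z+\mu v$ for some $\mu\in\mathbb R$. For large $n$, Lemma 2.2 gives
$$y+s_n=z+\frac{\mu+t_n}{\|z_1\|}\,z_1\in D.\qquad\square$$

**Remark 3.5.** Proposition 3.2 (ii) is an instance of the duality between dilation and erosion in mathematical morphology [15]. Open semigroups with the origin in their closure were studied by Hille and Zorn [16]. Han [14] uses descending chains for improvement sets to prove existence of optimal points.

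## 4. Scalarization of shifted order relations using coradiant sets

For $B\in\mathcal P(Y)$ and $A\subseteq Y$, the scalarization function of [7, 10] is
$$\rho_B(A):=\sup_{b\in B}d(b,A+D).$$
We compare it with the set of shifts
$$\Sigma(B,A):=\{y\in Y:A\le^lB+y\}=\{y\in Y:B+y\subseteq A+D\}.$$

**Lemma 4.1.** *Let $A,A',B\in\mathcal P(Y)$. Then:*

(i) *$\rho_B(A)\le\|y\|$ for every $y\in\Sigma(B,A)$.*

(ii) *$\rho_B(A)\le\rho_B(A')+h(A,A')$.*

(iii) *$\Sigma(B,A_D)\cap(-B)=\emptyset$.*

*Proof.* Parts (i) and (ii) follow from the definitions and the triangle inequality. For (iii), if $y\in-B$, then $0\in B+y$, whereas $0\notin A_D+D$. □

**Theorem 4.2.** (i) *If $N_\delta(y)\subseteq S$ and $\rho_B(A)<\delta$, then $y\in\Sigma(B,A)$.*

(ii) *The set $B_S:=Y\setminus(-\operatorname{int}S)$ is nonempty, $\rho_{B_S}(A_D)=0$ and $\Sigma(B_S,A_D)=\operatorname{int}S$.*

*Proof.* (i) Each $b\in B$ has the form $a+z+u$ with $a\in A$, $z\in D$ and $\|u\|<\delta$. Since $y+u\in S$, we get $b+y\in a+D$.

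(ii) By Proposition 3.2, $0\in B_S=\operatorname{cl}(A_D+D)$. So $\rho_{B_S}(A_D)=0$, and (i) gives $\operatorname{int}S\subseteq\Sigma(B_S,A_D)$. The reverse inclusion is Lemma 4.1 (iii). □

**Definition 4.3.** A set $B\in\mathcal P(Y)$ is *self-dominated* if $\rho_B(B)=0$, that is, if $B\subseteq\operatorname{cl}(B+D)$. A problem is *normalized* if $F(\bar x)$ is self-dominated, which is hypothesis (H3).

**Remark 4.4.** If $0\in D$, every nonempty set is self-dominated. If $D$ is closed and convex and $0\notin D$, some continuous linear functional $\phi$ has $c:=\inf_D\phi>0$. A self-dominated set then satisfies $\inf_B\phi\ge\inf_B\phi+c$, so it is unbounded.

**Theorem 4.5.** *Let $D+D\subseteq D$ and $\delta>0$.*

(i) *If $y\in T_\delta$, $B$ is self-dominated and $\rho_B(A)<\delta$, then $y\in\Sigma(B,A)$.*

(ii) *If $B_\infty:=Y\setminus(-\operatorname{int}S_\infty)$ is nonempty, then it is self-dominated, $\rho_{B_\infty}(A_D)=0$ and $\Sigma(B_\infty,A_D)\subseteq\operatorname{int}S_\infty$.*

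(iii) *If $B_\delta:=Y\setminus(-T_\delta)$ is nonempty, then it is self-dominated and $\rho_{B_\delta}(A_D)\le\delta$.*

*Proof.* (i) Put $\eta:=(\delta-\rho_B(A))/2$ and fix $b_0\in B$. Since $B$ is self-dominated, we can choose $b_i\in B$ and $z_i\in D$ inductively with
$$\|b_{i-1}-b_i-z_i\|<2^{-i}\eta,\qquad i\ge1.$$
For this chain, take $n$ with $N_\delta(y)+s_n\subseteq D$. We have $b_0=b_n+s_n+v$ with $\|v\|<\eta$. Also $b_n=a+z+u$ with $a\in A$, $z\in D$ and $\|u\|<\rho_B(A)+\eta$. Thus $\|u+v\|<\delta$, and
$$b_0+y=a+z+(y+u+v+s_n)\in a+D+D\subseteq A+D.$$

(ii) Let $Z:=Y\setminus S_\infty$. If the chain $\{z_i\}$ witnesses $y\in Z$, then $\{z_{i+1}\}$ witnesses $y+z_1\in Z$. Since $-y=-(y+z_1)+z_1$, we get $-Z\subseteq-Z+D$. Hence $B_\infty=\operatorname{cl}(-Z)$ is self-dominated. From $S\subseteq S_\infty$ we get $B_\infty\subseteq B_S$, so $\rho_{B_\infty}(A_D)=0$. The last claim is Lemma 4.1 (iii).

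(iii) Shifting the witnessing chain as in (ii) gives $B_\delta\subseteq B_\delta+D$. If $y\notin T_\delta$, then $N_\delta(y)\not\subseteq S$. By Proposition 3.2 (ii), $d(-y,A_D+D)<\delta$. □

## 5. Exact conditions for well-posedness of set optimization using coradiant sets

We use the notions of [10] without change.

**Definition 5.1.** Let $f:X\to[0,+\infty]$. The problem $\min_{x\in M}f(x)$ is *LP well-posed* if it has exactly one minimizer, and every sequence $\{x_n\}\subseteq X$ with $d(x_n,M)\to0$ and $f(x_n)\to\inf_Mf$ converges to it.

**Definition 5.2.** Let $\bar x$ be $l$-minimal.

(i) A sequence $\{x_n\}\subseteq X$ is *LP-minimizing* at $\bar x$ if $d(x_n,M)\to0$ and $F(x_n)\le^lF(\bar x)+d_n$ for some $d_n\in K_0$ with $d_n\to0$. (SOP) is *LP well-posed* at $\bar x$ if all such sequences converge to $\bar x$.

(ii) (SOP) is *strongly DH-well-posed* at $\bar x$ if $\inf_{\alpha>0}\operatorname{diam}L(e,\alpha)=0$ for every $e\in K$, where
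$$L(e,\alpha):=\{x\in X:d(x,M)\le\alpha,\ F(x)\le^lF(\bar x)+\alpha e\}.$$

With each problem we associate the scalar problem
$$\textbf{(OP}_{\bar x}\textbf{)}\qquad\min_{x\in M}f_{\bar x}(x),\qquad f_{\bar x}(x):=\begin{cases}\rho_{F(\bar x)}(F(x)),&x\ne\bar x,\\0,&x=\bar x,\end{cases}$$
and the sets $G(\alpha):=\{x\in X:d(x,M)\le\alpha,\ \rho_{F(\bar x)}(F(x))\le\alpha\}$. We study two equivalences:

**(E-LP)** (SOP) is LP well-posed at $\bar x$ iff (OP$_{\bar x}$) is LP well-posed.

**(E-DH)** (SOP) is strongly DH-well-posed at $\bar x$ iff $\inf_{\alpha>0}\operatorname{diam}G(\alpha)=0$.

For a normalized problem, $f_{\bar x}=\rho_{F(\bar x)}\circ F$, and these are the conclusions of Theorems 5.6 and 5.10 of [10].

Without (H3), the value at $\bar x$ has to be reset. Indeed, let $D=[1,+\infty)$, $M=\operatorname{dom}F=\{0,1\}$ and $F(0)=F(1)=\{0\}$. There is no LP-minimizing sequence at $0$, so (SOP) is LP well-posed there, but $\rho_{F(0)}\circ F$ has two minimizers.

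**Lemma 5.3.** *(OP$_{\bar x}$) is LP well-posed iff every sequence $\{x_n\}\subseteq X$ with*
$$d(x_n,M)\to0,\qquad\rho_{F(\bar x)}(F(x_n))\to0\tag{3}$$
*converges to $\bar x$.*

*Proof.* We have $0=f_{\bar x}(\bar x)\le f_{\bar x}\le\rho_{F(\bar x)}\circ F$, which gives the "only if" part. Conversely, let $d(x_n,M)\to0$ and $f_{\bar x}(x_n)\to0$. A subsequence staying away from $\bar x$ would satisfy (3), so $x_n\to\bar x$. Constant sequences show that the minimizer is unique. □

**Definition 5.4.** A vector $y$ is *admissible* for $B$ if there is $\delta>0$ such that $y\in\Sigma(B,A)$ whenever $\rho_B(A)<\delta$.

By Theorems 4.2 and 4.5, vectors in $\operatorname{int}S$ are admissible for every $B$, and vectors in $T$ are admissible for every self-dominated $B$. The next lemma follows the pattern of the proofs in [7, 10].

**Lemma 5.5.** *Consider a problem and put $B:=F(\bar x)$.*

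(i) *If $K_0$ contains vectors of arbitrarily small norm that are admissible for $B$, then (E-LP) holds.*

(ii) *If $e\in K$ and $\alpha e$ is admissible for $B$ for every $\alpha>0$, then (E-DH) holds.*

*Proof.* (i) By Lemma 4.1 (i), every LP-minimizing sequence satisfies (3). Conversely, let $\{x_n\}$ satisfy (3). Take admissible $y_k\in K_0$ with $y_k\to0$, and let $\delta_k$ be their constants. Choose $n_1<n_2<\cdots$ such that $\rho_B(F(x_n))<\delta_k$ for $n\ge n_k$. Put $d_n:=y_k$ for $n_k\le n<n_{k+1}$. Then $\{x_n\}_{n\ge n_1}$ is LP-minimizing. Now apply Lemma 5.3.

(ii) By Lemma 4.1 (i), for all $e'\in K$ and $\alpha>0$,
$$L(e',\alpha)\subseteq G(\alpha\max\{1,\|e'\|\}).\tag{4}$$
If $\delta_\alpha$ is the constant of $\alpha e$, then
$$G(\min\{\alpha,\delta_\alpha/2\})\subseteq L(e,\alpha).\tag{5}$$
Take diameters in (4) and (5), and then infima over $\alpha>0$. □

For $B,A_1,A_2,\ldots\in\mathcal P(Y)$, the *test problem* $P(B,\{A_n\})$ has
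$$X=\mathbb R,\quad M=\operatorname{dom}F=\{0,1,2,\dots\},\quad F(0)=B,\quad F(n)=A_n\ (n\geq1),\quad\bar x=0.$$

**Lemma 5.6.** (i) *Suppose that $\rho_B(A_n)\to0$ and that, for some $\varepsilon>0$, $\Sigma(B,A_n)\cap K\cap N_\varepsilon(0)=\emptyset$ for all $n$. Then $0$ is $l$-minimal, the test problem is LP well-posed at $0$, and (E-LP) fails.*

(ii) *Suppose that $A_n=A$ for all $n$, that $\rho_B(A)=0$, and that for each $e\in K$ there is $\alpha>0$ with $\alpha e\notin\Sigma(B,A)$. Then $0$ is $l$-minimal and (E-DH) fails.*

*Proof.* Since $0\in K$, in both cases $0\notin\Sigma(B,A_n)$. So $A_n\not\le^lB$ for all $n$, and $0$ is $l$-minimal.

(i) An LP-minimizing sequence lies in $\operatorname{dom}F$, and $x_n=0$ as soon as $\|d_n\|<\varepsilon$. On the other hand, $x_n=n$ satisfies (3) and diverges.

(ii) For each $e\in K$, some $L(e,\alpha)$ is contained in $\{0\}$. But every $G(\alpha)$ contains $1$ and $2$. □

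One might hope to repair a failure of (E-LP) with a different scalarization. Call $\varphi:\mathcal P(Y)\times\mathcal P(Y)\to[0,+\infty]$ an *LP-scalarization* for $D$ if it has the following two properties.

- $\varphi(B,A)\le\liminf_n\varphi(B,A_n)$ whenever $h(A_n,A)\to0$.
- (E-LP) holds for every problem ordered by $D$ when $\varphi(F(\bar x),F(x))$ replaces $\rho_{F(\bar x)}(F(x))$ in $f_{\bar x}$, with $\varphi(B,\emptyset):=+\infty$.

**Theorem 5.7.** *Let $D$ be a nontrivial coradiant set in a normed space $Y$. The following are equivalent:*

(i) *$0\in\operatorname{cl}\operatorname{int}S$.*

(ii) *(E-LP) holds for every problem ordered by $D$.*

(iii) *$D$ has an LP-scalarization.*

*If $\dim Y<\infty$, they are also equivalent to:*

(iv) *(E-LP) holds for every problem ordered by $D$ in which $X=\mathbb R$, $M=\operatorname{dom}F$ is closed and $F$ is compact-valued.*

*Proof.* (i)⇒(ii). Vectors in $\operatorname{int}S$ are admissible for every set and lie in $K_0$. Apply Lemma 5.5 (i).

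(ii)⇒(iii). By Lemma 4.1 (ii), we may take $\varphi(B,A)=\rho_B(A)$.

(iii)⇒(i). Let $\varphi$ be an LP-scalarization and suppose that (i) fails. By Theorem 4.2 (ii) and Lemma 5.6 (i), the test problem with $B=B_S$ and $A_n=A_D$ is LP well-posed at $0$. So its scalar problem has a unique minimizer, and we can choose $c$ with $0<c<\varphi(B_S,A_D)$.

Take $d_n\in K_0$ with $d_n\to0$ and put $A_n':=A_D+N_{2\|d_n\|}(0)$. Since $h(A_n',A_D)\to0$, we may discard finitely many terms and assume that $\varphi(B_S,A_n')>c$ for all $n$. Since $B_S=\operatorname{cl}(A_D+D)$, we have $B_S+d_n\subseteq A_n'+D$.

Keep $M$ unchanged, and extend $F$ by $F(x_n):=A_n'$ at the points $x_n:=n+\frac1{n+1}$, $n\ge1$. The point $0$ is still $l$-minimal. The new scalar objective exceeds $c$ at every nonzero point, so the scalar problem is LP well-posed. But $\{x_n\}$ is LP-minimizing and diverges, a contradiction.

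(ii)⇒(iv) is trivial.

(iv)⇒(i). Suppose that $\dim Y<\infty$ and that $B:=\bar N_\varepsilon(0)$ does not meet $\operatorname{int}S$. Then $B\subseteq\operatorname{cl}(A_D+D)$, so the open sets $a+D+N_{1/n}(0)$, $a\in A_D$, cover $B$. By compactness there is a finite set $A_n\subseteq A_D$ with $\rho_B(A_n)\le1/n$. By Lemma 4.1 (iii), $\Sigma(B,A_n)\subseteq\Sigma(B,A_D)$ does not meet $\bar N_\varepsilon(0)$. Lemma 5.6 (i) now contradicts (iv). □

**Theorem 5.8.** *Let $D$ be a nontrivial coradiant set in a normed space $Y$. Then (E-DH) holds for every problem ordered by $D$ iff there is $e\in Y$ with $\alpha e\in\operatorname{int}S$ for all $\alpha>0$.*

*Proof.* Such an $e$ lies in $K$, so Lemma 5.5 (ii) applies. If there is no such $e$, apply Lemma 5.6 (ii) to $B_S$ and $A_D$, using Theorem 4.2 (ii). □

**Remark 5.9.** (i) Hypothesis (H1) says that $K\subseteq S$. For solid $D$ it gives $\emptyset\ne\operatorname{int}K\subseteq\operatorname{int}S$. So Theorems 5.7 and 5.8 contain Theorems 5.6 and 5.10 of [10].

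(ii) The condition in Theorem 5.8 lies between two conditions used by Weidner [17, Lemmas 2 and 4] for continuity of Gerstewitz functionals. It holds if $e$ is interior to the recession cone of $D$, and it implies $D+\alpha e\subseteq\operatorname{int}D$ for all $\alpha>0$.

We now keep (H3) and determine how far (H1) can be weakened. The space $Y\times\mathbb R^2$ carries the norm $\max\{\|y\|,|p_1|,|p_2|\}$.

**Theorem 5.10.** *Let $D$ be a nontrivial coradiant set in a normed space $Y$ with $D+D\subseteq D$. Consider the statements:*

(i) *$0\in\operatorname{cl}(K\cap T)$.*

(ii) *(E-LP) holds for every normalized problem ordered by $D\times\mathbb R^2_+$.*

(iii) *(E-LP) holds for every normalized problem ordered by $D$.*

(iv) *$0\in\operatorname{cl}(K\cap\operatorname{int}S_\infty)$.*

*Then* (i)⇔(ii)⇒(iii)⇒(iv). *If $D$ is closed and $\dim Y<\infty$, all four are equivalent. The same is true if* (ii) *and* (iii) *are restricted to problems with $M=\operatorname{dom}F$.*

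*Proof.* All counterexamples below are test problems, which will prove the last sentence. Since $T$ is open and $0\in\operatorname{cl}K_0$, statement (i) is equivalent to $0\in\operatorname{cl}(K_0\cap T)$.

(i)⇒(iii). Combine Theorem 4.5 (i) with Lemma 5.5 (i).

(i)⇒(ii). The set $\tilde D:=D\times\mathbb R^2_+$ is nontrivial, coradiant and closed under addition. Let $y\in K_0\cap T_\delta$ and $t>0$. Then $(y,(t,t))$ lies in $\tilde D(0)$ and in the set $T_{\min\{\delta,t\}}$ formed from $\tilde D$. So $\tilde D$ satisfies (i), and we apply (i)⇒(iii) to $\tilde D$.

(ii)⇒(i). Suppose that $K\cap T\cap N_\varepsilon(0)=\emptyset$ with $0<\varepsilon\le1$. Then each set $B_{1/k}$ of Theorem 4.5 (iii) contains $-(K\cap N_\varepsilon(0))$, and in particular is nonempty. Put $w:=(1,-1)$ and
$$B:=\bigcup_{k\ge1}\big(B_{1/k}\times\{kw\}\big),\qquad A_n:=\big(A_D\times\{nw\}\big)\cup\bigcup_{k\ne n}\big(B_{1/k}\times\{kw\}\big).$$
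By Theorem 4.5 (iii), $B$ is self-dominated and $\rho_B(A_n)\le1/n$, both with respect to $\tilde D$.

Let $(y,p)\in\tilde D(0)$ have norm less than $\varepsilon$. Then $y\in K\cap N_\varepsilon(0)$, so $-y\in B_{1/n}$ and $(0,nw+p)\in B+(y,p)$. This point is not in $A_n+\tilde D$. Indeed, $0\notin A_D+D$, and for $k\ne n$ the vector $(n-k)w+p$ has a negative coordinate. Hence $(y,p)\notin\Sigma(B,A_n)$, and Lemma 5.6 (i), applied to $\tilde D$, contradicts (ii).

(iii)⇒(iv). Suppose that $K\cap N_\varepsilon(0)\cap\operatorname{int}S_\infty=\emptyset$. Then $0\in B_\infty$. By Theorem 4.5 (ii) and Lemma 5.6 (i), the test problem with $B=B_\infty$ and $A_n=A_D$ is normalized and violates (E-LP).

Finally, let $D$ be closed and $\dim Y<\infty$. If (iv) holds, Proposition 3.3 (iii) gives $T=\operatorname{int}S_\infty$, so (i) holds. □

**Theorem 5.11.** *Let $D$ be a closed nontrivial coradiant set with $D+D\subseteq D$, and let $\dim Y<\infty$. Then (E-DH) holds for every normalized problem ordered by $D$ iff there is $e\in K$ with $\alpha e\in\operatorname{int}S_\infty$ for all $\alpha>0$.*

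*Proof.* If such an $e$ exists, then $0\in\operatorname{cl}\operatorname{int}S_\infty$, so $T=\operatorname{int}S_\infty$ by Proposition 3.3 (iii). Theorem 4.5 (i) and Lemma 5.5 (ii) give (E-DH).

If no such $e$ exists, the choice $e=0$ shows that $0\in B_\infty$. Apply Lemma 5.6 (ii) to $B_\infty$ and $A_D$, using Theorem 4.5 (ii). □

**Corollary 5.12.** *Let $Y=\mathbb R^2$ and $D\in\mathcal D$. Then (E-LP) holds for every normalized problem ordered by $D$ iff one of the following holds:*

(a) *$0\in\operatorname{cl}\operatorname{int}D$.*

(b) *$0\notin D$, and $\phi(D)$ is an interval for every nonzero linear functional $\phi$ that is nonnegative on $D$.*

*In particular, this is so whenever $D=\operatorname{cl}\operatorname{int}D$.*

*Proof.* If $0\in D$, then $S_\infty=D$ by Proposition 3.3 (ii), so statement (iv) of Theorem 5.10 becomes (a). If $0\notin D$, statement (iv) follows from Proposition 3.4 (a) and implies Proposition 3.4 (b), so it is equivalent to Proposition 3.4 (c). Finally, if $D=\operatorname{cl}\operatorname{int}D$, then (a) holds when $0\in D$, and (b) holds otherwise by Proposition 3.4. □

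We end with four examples that separate the conditions above.

**Example 5.13** (both equivalences without (H1)). Let $C$ be a closed, convex, pointed, solid cone in Euclidean $\mathbb R^m$ with dual cone $C^+$, and let $D:=\{y\in C:\|y\|\ge1\}$. Then $K=C$ and $C\cap C^+\subseteq S$.

The interiors of $C$ and $C^+$ meet. Otherwise, for some $p\ne0$, the functional $\langle p,\cdot\rangle$ would be nonnegative on $C$ and nonpositive on $C^+$, giving $p\in C^+$ and $\|p\|^2\le0$. So (E-LP) and (E-DH) hold for all problems, by Theorems 5.7 and 5.8.

In contrast, (H1) fails as soon as $C$ contains unit vectors $z,z'$ with $\langle z,z'\rangle<0$, because then $\|z+tz'\|<1$ for small $t>0$.

**Example 5.14** ((E-LP) without (E-DH)). Let
$$D:=\{y\in\mathbb R^2:y_2\ge0,\ 0\le y_1\le y_2^2\}.$$
Then $D\in\mathcal D$, $S=S_\infty=D$ and $0\in\operatorname{cl}\operatorname{int}D$. So (E-LP) holds for all problems, although no solid cone $C$ satisfies $D+C\subseteq D$. No vector $e$ satisfies $0<\alpha e_1<\alpha^2e_2^2$ for all $\alpha>0$. By Theorem 5.11, (E-DH) fails for some normalized problem.

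**Example 5.15** (normalization matters). Let
$$D:=\big([1,+\infty)\times\{0\}\big)\cup\{y\in\mathbb R^2:y_1>0,\ y_1y_2\ge1\}.$$
Then $D\in\mathcal D$. If $y$ is small and $(1,0)+y\in D$, then $y_2=0$. So $0\notin\operatorname{cl}\operatorname{int}S$, and by Theorem 5.7, (E-LP) fails for some compact-valued problem.

A nonzero linear functional that is nonnegative on $D$ has the form $\phi(y)=ay_1+by_2$ with $a,b\ge0$. If $a>0$, then $0\notin\phi(D)$, and if $a=0$, then $\phi(D)=[0,+\infty)$. In both cases $\phi(D)$ is an interval. By Corollary 5.12, (E-LP) holds for all normalized problems.

**Example 5.16** (dimension three and higher). With indices taken modulo 3, let
$$P_i:=\{y\in\mathbb R^3_+:y_i\ge1,\ y_{i+1}\ge2y_{i+2}\},\qquad Q_i:=\{y\in\mathbb R^3_+:y_i\ge1,\ y_{i+1}\ge1\},$$
and $D:=\bigcup_{i=1}^3(P_i\cup Q_i)$. Each piece is a solid coradiant convex polyhedron, so $D=\operatorname{cl}\operatorname{int}D$. The inclusions
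$$P_i+P_i\subseteq P_i,\qquad P_i+P_{i+1}\subseteq Q_i,\qquad Q_i+\mathbb R^3_+\subseteq Q_i$$
give $D+D\subseteq D$. Thus $D\in\mathcal D$.

Let $y\in S_\infty$ with $\max_j|y_j|<1$. The $i$-th unit vector $u_i$ lies in $D$, so $y+nu_i\in D$ for some $n$. Only the $i$-th coordinate of this point can reach $1$, so the point lies in $P_i$. Hence $y_{i+1}\ge2y_{i+2}\ge0$ for every $i$, which forces $y=0$.

Therefore $0\notin\operatorname{cl}\operatorname{int}S_\infty$. By Theorem 5.10, (E-LP) fails for a problem satisfying (H2) and (H3). The same argument applies to $D\times\mathbb R_+^{m-3}$, so the last assertion of Corollary 5.12 is false in $\mathbb R^m$ for every $m\ge3$.
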